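# The Maximum Is a Nearly Optimal Combination Function for Fixed Budget Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In best arm identification (BAI) with combinatorial exploration, the agent pulls a subset of the $K$ arms in each slot and observes one function of their rewards. Parupudi and Ghatak treated the sample average under a separability assumption. They left open both the lower bound and the extension to other functions. We address the two questions together, for arbitrary gaps and all reward laws with monotone likelihood ratios. To each profile of reward laws we attach an explicit hardness $H$. We prove that no symmetric function of the rewards permits identification with fewer than $H/\mathrm{polylog}(KH)$ pulls, even if the agent sees the whole unlabelled list of rewards. We also give a parameter-free algorithm that sees only the maximum and, with budget $T$, errs with probability at most $4KT\exp(-cT/(H\log^2K))$. Hence the maximum is optimal among all symmetric functions, up to logarithmic factors, for every profile. For a single gap and many arms, we determine the exact error exponent of every combination function. With Gaussian rewards, the best function replaces the factor $\Delta^2/\sigma^2$ in the exponent of the average by $e^{\Delta^2/\sigma^2}-1$.

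## I. Introduction

A multi-armed bandit has $K\ge2$ arms, each with an unknown reward law on $\mathbb R$. In the single-play setting, the agent draws one reward from one arm per slot. Under *combinatorial exploration*, it chooses a pool $A_t\subseteq[K]$ in slot $t$. Every arm of the pool produces an independent reward, and the agent observes only
$$Y_t=f\big((X_{i,t})_{i\in A_t}\big).$$
The *combination function* $f$ is symmetric in its arguments and is the identity on a single reward. Examples are the average, the maximum and the minimum.

The BAI problem is to name the arm with the largest mean. Its fixed-confidence variant prescribes the error probability and minimizes the number of slots. We study the fixed-budget variant, in which the agent recommends an arm $\hat a$ after $T$ slots.

### A. Related Works

For single plays, Successive Rejects [2] and Sequential Halving [3] have error exponents of order $T/(H_2\log K)$, where $H_2=\max_n n/\Delta_n^2$ and $\Delta_n$ is the gap of the $n$-th best arm. Carpentier and Locatelli [4] showed that a logarithmic loss is unavoidable. Recent work gives further fixed-budget limits [5] and resolves the gap-entropy conjecture for fixed confidence [6], [7].

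Work on pooled feedback mostly concerns one given function. Linear feedback is studied in [8]. With Gaussian noise, the adaptive sensing bounds of [9] show that it still requires a budget of order $K\sigma^2/\Delta^2$. Simchowitz, Jamieson and Recht [10] use the maximum of binary rewards to find the best subset of a fixed size. Regret under non-linear feedback is treated in [11], and identification from pooled counts in [12]. Parupudi and Ghatak [1] introduced the present model with the sample average. Their analysis requires all gaps to agree within a factor $1+O(1/K)$. They pose the lower bound, and functions such as the maximum and the minimum, as open problems. We know of no earlier result that determines the budget for a general profile under maximum feedback, or that compares all combination functions.

Our proofs borrow several ideas.

- The algorithm combines halving [3], the random pools of group testing [13], and a scan over thresholds as in higher criticism [14].
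- Pensia, Jog and Loh [15] showed that thresholding loses only a logarithmic factor in binary testing. Lemma 2 uses the same principle.
- Hiding one sample among others underlies privacy amplification by shuffling [16]. We quantify this effect with Hájek's projection [17].
- The noisy thresholds of Section V-C are inspired by the sparse vector technique [18]. Lemma 4 is a form of Hellinger subadditivity [19].
- The screening procedure of Section VI applies sequential testing [20] to blocks of arms.

### B. Motivation and Contributions

The basic question is how much combinatorial exploration can help, and which function realizes the gain. We make the following contributions.

- **Hardness and algorithm.** We define a hardness $H$ and give an algorithm that needs $H\,\mathrm{polylog}(KH)$ observations of the maximum (Theorem 1). It needs no separability and no knowledge of the reward laws.
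- **A lower bound for all functions.** Every combination function needs $H/\mathrm{polylog}(KH)$ slots (Theorem 2). This is the main result. It holds separately for each profile, over the instances whose sub-optimal arms are no stronger than those of the profile.
- **Exact exponents.** For a single gap, we find the many-arm exponent of every function (Theorem 3). For Gaussian rewards, the average and the minimum do not improve on single plays in this exponent. The maximum improves on them exponentially in $\Delta^2/\sigma^2$.

## II. Preliminaries

### A. Reward Profiles

A *profile* is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of laws with $\nu_1\ne\nu_2$, whose densities with respect to a common measure satisfy
$$p_i(x)p_j(y)\le p_j(x)p_i(y)\qquad(i<j,\ x<y).\tag{1}$$
This is the monotone likelihood ratio property. It holds for arms sorted by decreasing mean in any natural exponential family, such as Gaussian with a common variance, Bernoulli, Poisson or exponential. It also holds in any location family with a log-concave density.

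Let $F_j$ be the distribution function of $\nu_j$, and put $G_j=1-F_j$. Integrating (1) gives, for $i<j$ and $x\le y$,
$$p_i(x)G_j(y)\le p_j(x)G_i(y),\tag{2}$$
$$F_i(x)p_j(y)\le F_j(x)p_i(y),\tag{3}$$
$$G_i(x)G_j(y)\le G_j(x)G_i(y).\tag{4}$$
In particular, $G_1\ge G_2\ge\dots\ge G_K$.

Let $\mathcal N(\nu)$ be the set of instances in which, after relabelling, arm 1 has law $\nu_1$ and each arm $j\ge2$ has one of the laws $\nu_j,\dots,\nu_K$. Thus the profile prescribes a lower bound on each of the $K-1$ gaps. Let $T_f(\nu)$ be the least budget with which some policy observing $f$ errs with probability at most $1/10$ on every instance of $\mathcal N(\nu)$. The policy may be randomized and may know $\nu$.

### B. Hardness

Put $S_n=G_1+\dots+G_n$. With the convention $0/0=0$, define
$$J_n=\sup_x\frac{(G_1(x)-G_n(x))^2}{\min\{S_n(x),\,nF_n(x)\}},\qquad H=\max_{2\le n\le K}\frac1{J_n}.\tag{5}$$
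Since $G_1-G_n\le\min\{S_n,F_n\}$ and $\nu_1\neq\nu_n$, we have $1\le H<\infty$.

The quantity $H$ has the same form as $H_2$. The main change is that the count $n$ is replaced by $S_n(x)$, the expected number of the top $n$ arms whose reward exceeds $x$.

Throughout,
$$L=\lceil\log_2K\rceil+1,\qquad \Lambda=\ln(eKH),$$
and $c,C$ denote positive absolute constants. Note that $\sum_{j\le K}1/j\le L\le K$.

## III. Pooled Halving Algorithm

The algorithm takes only $K$ and $T$ as input. It keeps an active set $\mathcal A$, initially $[K]$, and works in rounds. Let $N=\lfloor T/L^2\rfloor$.

### A. Arm Grouping

Each round runs $L+1$ designs for $N$ independent slots each.

- For each $\beta\in\{2^{-1},\dots,2^{-L}\}$, one design includes each active arm in the pool independently with probability $\beta$. An empty pool is an idle slot.
- The last design pulls a single uniformly chosen active arm.

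### B. Hypothesis Test

Fix a design, a threshold $x$ and two distinct active arms $i,j$. There are two tests of $i$ against $j$.

The *upper test* uses the slots with $Y_t>x$. Such a slot is a win if its pool contains $i$ but not $j$, and a loss if it contains $j$ but not $i$. The *lower test* uses the slots with $Y_t\le x$, with wins and losses interchanged.

A test with $W$ wins and $W'$ losses has statistic
$$Z=\frac{W-W'}{\sqrt{W+W'}}.$$
The evidence $E_j$ against arm $j$ is the largest statistic over all $i$, all designs, all thresholds and both tests.

### C. Recommendation of the Best Arm

The $\lfloor|\mathcal A|/2\rfloor$ arms with the smallest $E_j$ stay active, with ties broken arbitrarily. The last active arm is recommended. There are at most $L-1$ rounds, so at most $(L^2-1)N\le T$ slots are used.

## IV. Probability of Error with the Maximum

We analyze a class larger than $\mathcal N(\nu)$. Suppose only that, after relabelling, the true tail functions satisfy
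$$G_1'\ge G_1,\qquad G_j'\le G_j\quad(j\ge2).\tag{6}$$
Condition on the start of a round in which arm 1 is active. Let $a=|\mathcal A|\ge2$ and $n=\lfloor a/2\rfloor+1$.

**The evidence against the best arm is small.** Consider a test of some arm $i$ against arm 1, based on a fixed open or closed half-line. The rest of the pool has the same law whichever of the two arms is present, and arm 1 stochastically dominates arm $i$. So a win is no more likely than a loss. Conditioning on $W+W'$, Hoeffding's inequality gives $\mathbb P(Z>z)\le e^{-z^2/2}$ for $z>0$.

Every nonempty set of slots selected by a threshold has the form $\{t:Y_t\ge Y_u\}$ or $\{t:Y_t\le Y_u\}$ for some slot $u$. Given slot $u$, the other slots remain independent. Moreover, $Z$ is at most one plus the positive part of the statistic computed without slot $u$. A union bound therefore gives
$$\mathbb P(E_1>z+1)\le2K(L+1)Ne^{-z^2/2}.\tag{7}$$

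**The evidence against each active arm $j\ge n$ is large.** Choose $x$ such that $g=G_1(x)-G_n(x)>0$ and
$$g^2\ge\frac{\min\{S_n,nF_n\}}{2H}.$$
All functions below are evaluated at this $x$. We exhibit a test of arm 1 against arm $j$ whose win and loss probabilities per slot, $u>v$, satisfy
$$\kappa:=\frac{(u-v)^2}{u+v}\ge\frac1{768H}.\tag{8}$$

Suppose first that $nF_n\le S_n$. Use the lower test with the single-arm design. Then $u\ge F_n/a$ and $v\le F_1/a$. The function $(u-v)^2/u$ increases in $u$ and decreases in $v$ when $u\ge v$. Hence
$$\kappa\ge \frac{g^2}{2aF_n}\ge\frac1{8H}.$$

Otherwise, use the upper test with the largest listed $\beta$ for which $2\beta S_n\le1$. Then $1/\beta\le\max\{2,4S_n\}$, and so $G_1/\beta\le4S_n$. Put
$$\rho=\prod_{l\in\mathcal A\setminus\{1,j\}}(1-\beta G'_l).$$
The tails in this product sum to at most $S_a\le2S_n$. Since $1-y\ge4^{-y}$ on $[0,1/2]$, we have $\rho\ge1/4$. Also $1-\rho\le2\beta S_n$. With $g'=G_1'-G_j'\ge g$,
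$$u-v=\beta(1-\beta)\rho g',\qquad u+v\le\beta(1-\beta)(g'+2G_n+4\beta S_n).$$
The resulting bound on $\kappa$ increases in $g'$. Therefore
$$\kappa\ge\frac{\beta g^2}{32(2G_1+4\beta S_n)}\ge\frac{g^2}{384S_n},$$
which proves (8).

By Bernstein's inequality, $W-W'>N(u-v)/2$ except with probability $e^{-N\kappa/11}$. By Chernoff's bound, $W+W'<2N(u+v)$ except with probability $e^{-N\kappa/3}$. When both hold, $E_j>\sqrt{N\kappa/8}$.

**Combining the bounds.** Set $z^2=N/(24576H)$, and suppose that $z\ge1$. Then $z+1\le2z\le\sqrt{N\kappa/8}$. So, except with probability
$$\big(2K(L+1)N+2K\big)e^{-z^2/2},$$
every active arm $j\ge n$ has $E_j>E_1$. Only $\lfloor a/2\rfloor$ arms have an index below $n$, so arm 1 then stays active.

Summing over the rounds and using $N\ge T/(2L^2)$ gives the following theorem. If $z<1$, its bound exceeds one and holds trivially.

**Theorem 1.** *Under maximum feedback, on every instance satisfying (6) and for every $T\ge1$, Pooled Halving errs with probability at most*
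$$4KT\exp\Big(-\frac{T}{10^5L^2H}\Big).$$

## V. Probability of Error with an Arbitrary Combination Function

In this section the agent observes the sorted list of the rewards in its pool. From this list it can compute any combination function.

The hard instances contain many arms of one *base* law and geometrically fewer arms of stronger laws. We first show that these arms together hide the best arm in any pool that contains a fair share of each law. We then show that an adaptive agent can rarely build any other kind of pool.

Assume for now that $H>8L$. Fix $n$ attaining the maximum in (5), so that
$$(G_1-G_n)^2\le\min\{S_n,nF_n\}/H\quad\text{everywhere}.\tag{9}$$

We may assume that the laws have Lebesgue densities. To see this, let $\bar F=K^{-1}\sum_jF_j$, and replace each reward $X$ by a uniform point of $[\bar F(X-),\bar F(X)]$. The new reward determines $X$, so the agent loses nothing, and (1) is preserved. Each new vector of tail probabilities is a convex combination of $(G_j(x))_j$ and $(G_j(x-))_j$ for some $x$. Since $u^2/v$ is jointly convex, (9) is also preserved.

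Let $x_0$ be a median of $\nu_1$. Then $F_k(x_0)\ge1/2$ for every $k$. Put $J=16L/H$, so that $J<2$.

### A. Choice of the Base Law

**Lemma 1.** *There is an index $b\ge2$ such that:*

1. *$kG_k(x_0)\le2bG_b(x_0)$ for all $k\le b$;*
2. *$(G_1-G_b)^2\le J\min\{S_b,bF_b\}$ everywhere;*
3. *$(G_1-G_b)^2\le JbG_b$ on $(-\infty,x_0]$.*

*Proof.* Suppose first that $G_n(x_0)\ge1/4$, and take $b=n$. Part 1 holds because $G_k(x_0)\le1/2$. Part 2 follows from (9). For $x\le x_0$ and $k\le b$, inequality (4) gives $G_k(x)\le2G_b(x)$. Hence $S_b(x)\le2bG_b(x)$, and (9) gives part 3.

Otherwise, let $b$ maximize $kG_k(x_0)$ over $1\le k\le n$. Part 1 is immediate. By (9),
$$H/16\le S_n(x_0)\le LbG_b(x_0),$$
that is, $JbG_b(x_0)\ge1$. This excludes $b=1$, because $J<2$. It also gives part 3.

Since $Jb\ge1$, we have $(G_1-G_b)^2\le F_b\le JbF_b$ everywhere. Since $S_b\ge bG_b$, part 2 now holds for $x\le x_0$.

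Finally, let $x>x_0$. For $b<j\le n$, inequality (4) and the choice of $b$ give $jG_j(x)\le bG_b(x)\le S_b(x)$. Hence $S_n(x)\le LS_b(x)$. By (9),
$$(G_1-G_b)^2\le(G_1-G_n)^2\le LS_b/H$$
at $x$, which completes part 2. ∎

Let $\mathcal K$ be the set of powers of two in $[2,b)$, and let $\mathcal K^+=\mathcal K\cup\{1,b\}$. Then $|\mathcal K^+|\le L$. The next lemma passes from threshold tests to arbitrary functions of a reward. We write $P\psi$ for $\int\psi\,dP$.

**Lemma 2.** *Let $\Gamma=338LJ\Lambda$. For every bounded measurable $\psi$ and every $k\in\mathcal K^+$,*
$$(\nu_k\psi-\nu_b\psi)^2\le\Gamma\sum_{l\in\mathcal K^+}l\operatorname{Var}_{\nu_l}\psi.$$

*Proof.* We start with a general observation. Let $M$ be a measure of mass at most $3K$, and let $|g|\le2$. Suppose that $(\int_Bg\,dM)^2\le JM(B)$ for every set $B=\{g>s\}$ or $B=\{g<-s\}$ with $s>0$. Then $M(|g|>s)\le2J/s^2$, and so
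$$\int g^2dM\le\int_0^22s\min\{3K,2J/s^2\}\,ds=2J\Big(1+\ln\frac{6K}J\Big)\le2J\Lambda.\tag{10}$$

Now put
$$w=\sum_{l\in\mathcal K^+}lp_l,\qquad I_k=\int\frac{(p_k-p_b)^2}{w}.$$
We claim that $I_k\le26J\Lambda$.

*The case $k=1$.* The measure with density $w$ has mass at most $3b$. Its lower tails are at least $bF_b$. Its upper tails are at least $S_b$, because $G_j\le G_l$ for the $l$ indices $j\in[l,2l)$. By (1), $p_1/w$ is nondecreasing and $p_b/w$ is nonincreasing on $\{w>0\}$. So $g=(p_1-p_b)/w$ is nondecreasing, and $|g|\le1$. Its level sets are half-lines up to null sets. Part 2 of Lemma 1 and (10) give $I_1\le2J\Lambda$.

*General $k$, above $x_0$.* Let $\epsilon=F_b(x_0)-1/2$. By (3),
$$(1-2\epsilon)p_b\le p_k\le(1+2\epsilon)p_1\quad\text{on }(x_0,\infty).$$
Thus $|p_k-p_b|\le2|p_1-p_b|+2\epsilon p_b$ there. Part 2 of Lemma 1 gives $\epsilon^2\le Jb$. This region therefore contributes at most
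$$8I_1+8\epsilon^2/b\le24J\Lambda$$
to $I_k$.

*General $k$, below $x_0$.* By (2) and part 1 of Lemma 1,
$$kp_k\le2bp_b\quad\text{on }(-\infty,x_0].\tag{11}$$
Take $M=b\nu_b$, and define
$$g=\frac1b\Big(\frac{p_k}{p_b}-1\Big)\ \text{ on }(-\infty,x_0],\qquad g=\frac1b\Big(\frac{G_k(x_0)}{G_b(x_0)}-1\Big)\ \text{ on }(x_0,\infty).$$
By (1) and (2), $g$ is nondecreasing on $\{p_b>0\}$, and $|g|\le2$. Each nontrivial level set is a half-line with an endpoint $x\le x_0$. The integral of $g$ over it is $\pm(G_k(x)-G_b(x))$. Since $G_b\le G_k\le G_1$, parts 2 and 3 of Lemma 1 allow us to apply (10). As $w\ge bp_b$, this region contributes at most $2J\Lambda$ to $I_k$. The claim follows.

To finish, assume $\nu_b\psi=0$. Write $a_l=\nu_l\psi$ and $V_l=\operatorname{Var}_{\nu_l}\psi$. By $F_l(x_0)\ge1/2$ and (11),
$$\frac l2a_l^2\le\int_{-\infty}^{x_0}lp_l\big(2(\psi-a_l)^2+2\psi^2\big)\le2lV_l+4bV_b.$$
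Therefore
$$\int\psi^2w=\sum_ll(V_l+a_l^2)\le13L\sum_llV_l.$$
The Cauchy–Schwarz inequality gives $a_k^2\le I_k\int\psi^2w$, which proves the lemma. ∎

### B. Information in the Observations

Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ denote the squared Hellinger distance.

**Lemma 3.** *Fix a pool containing arm $i$, and fix the laws of its other arms. For $k\in\mathcal K^+$, let $P_k$ be the law of the sorted rewards when arm $i$ has law $\nu_k$. Let $\beta>0$. Suppose that, for every $k\in\mathcal K^+$, the pool defining $P_k$ has at least $\beta k$ arms of law $\nu_k$, counting arm $i$. Then*
$$h^2(P_k,P_b)\le5L\Gamma/\beta\qquad(k\in\mathcal K^+).$$

*Proof.* Let $\varphi$ be a bounded function of the sorted rewards. Let $\psi(x)$ be its expectation when the reward of arm $i$ is fixed at $x$. The function $\psi$ does not depend on the law of arm $i$, and $P_k\varphi=\nu_k\psi$.

The rewards are independent, so the variables $\mathbb E[\varphi\mid X_j]-\mathbb E\varphi$ are mutually orthogonal projections of $\varphi-\mathbb E\varphi$. Hence
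$$\operatorname{Var}\varphi\ge\sum_j\operatorname{Var}\mathbb E[\varphi\mid X_j].$$
Under $P_l$, symmetry gives $\mathbb E[\varphi\mid X_j]=\psi(X_j)$ for every arm $j$ of law $\nu_l$. Thus $\operatorname{Var}_{P_l}\varphi\ge\beta l\operatorname{Var}_{\nu_l}\psi$.

Let $\bar P$ be the average of the laws $P_l$, and put $\eta^2=L\Gamma/\beta$. Lemma 2 now yields
$$(P_k\varphi-P_b\varphi)^2\le\eta^2\,\bar P\varphi^2.$$
The densities $r_k=dP_k/d\bar P$ are bounded. Taking $\varphi=r_k-r_b$ gives $\|r_k-r_b\|\le\eta$ in $L^2(\bar P)$.

The densities average to one, so $\|r_b-1\|\le\eta$ and $\|r_k-1\|\le2\eta$. Since $|\sqrt r-1|\le|r-1|$,
$$h^2(P_k,P_b)=\tfrac12\|\sqrt{r_k}-\sqrt{r_b}\|^2\le\tfrac92\eta^2.\qquad∎$$

**Lemma 4.** *Let $P$ and $Q$ be laws of a finite random sequence. Let $h_t^2$ be the squared Hellinger distance between their conditional laws at step $t$, given the past. For every event $E$,*
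$$Q(E)\ge\tfrac12\Big(P(E)-33\,\mathbb E_P\sum_th_t^2\Big).$$

*Proof.* Let $Z_t$ be the product of the first $t$ conditional likelihood ratios of $Q$ to $P$. Under $P$ it is a supermartingale, and
$$\mathbb E_P[\sqrt{Z_t}\mid\text{past}]=\sqrt{Z_{t-1}}\,(1-h_t^2).$$
Let $\tau$ be the first step at which $Z_t\notin[1/2,2]$, or the last step if there is none. Then
$$\mathbb E_P(\sqrt{Z_\tau}-1)^2\le2\big(1-\mathbb E_P\sqrt{Z_\tau}\big)\le2\sqrt2\,\mathbb E_P\sum_th_t^2.$$
If $Z$ leaves the interval, then $(\sqrt{Z_\tau}-1)^2\ge(1-2^{-1/2})^2$. So it leaves with probability at most $33\,\mathbb E_P\sum_th_t^2$. On all other paths, the final likelihood ratio is at least $1/2$. ∎

### C. Hard Instances and Adaptive Policies

Fix a policy with budget $T\le H$. Its random seed is regarded as part of the history.

**The instances.** Each arm $j>b$ has law $\nu_j$. Each arm $i\le b$ has law $\nu_{\theta_i}$, where the types $\theta_i$ are independent and
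$$\mathbb P(\theta_i=k)=\pi_k:=\frac k{32b}\qquad(k\in\mathcal K).$$
With the remaining probability, which is at least $15/16$, we set $\theta_i=b$ and call $i$ a *base arm*. Write $\theta^{i\to k}$ for $\theta$ with its $i$-th entry changed to $k$.

Call $\theta$ *admissible* if, for every $k\in\mathcal K$, fewer than $k$ arms have type at most $k$. For admissible $\theta$, the $j$-th smallest type in $\theta^{i\to1}$ is at least $j$. So this instance lies in $\mathcal N(\nu)$, and its best arm is $i$. A union bound gives
$$\mathbb P(\theta\text{ is not admissible})\le\sum_{k\in\mathcal K}\binom bk\Big(\frac k{16b}\Big)^k\le\sum_{k\ge2}\Big(\frac e{16}\Big)^k<0.04.\tag{12}$$

**Marking depleted pools.** The following bookkeeping is hidden from the policy and does not affect its observations. Initially no arm is marked.

In slot $t$, let $R_t$ be the set of unmarked arms in $A_t\cap[b]$. Let $m_t$ be the number of base arms in $R_t$, and let $n_{t,k}$ be the number of arms of type $k$ in $R_t$. Put $s=20\Lambda$. Before the observation, draw independent exponential variables $\xi_{t,k}$ of mean 2.

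The slot receives as its *label* the smallest $k\in\mathcal K$ for which
$$n_{t,k}+s\le\pi_km_t/16+\xi_{t,k},\tag{13}$$
and every arm of $R_t$ is then marked with $k$. If there is no such $k$, the slot is unlabelled.

Let $U_k$ be the final set of arms marked with $k$, and let $U=\bigcup_kU_k$. Write $\mathbb P_\theta$ for the joint law of the history and the labels. The variables $\xi_{t,k}$ are not recorded.

In an unlabelled slot, every $k\in\mathcal K$ satisfies
$$n_{t,k}+1\ge\frac{n_{t,k}+s}s\ge\frac{km_t}{512sb}.$$
So Lemma 3 applies to each base arm $i\in R_t$ with $\beta=m_t/(512sb)$. Its conditions for $k=1$ and $k=b$ hold because $1\ge\beta$ and $m_t\ge\beta b$. Changing the type of such an arm therefore moves the law of the observation by squared Hellinger distance at most
$$\frac{b\gamma}{m_t},\qquad\text{where }\gamma:=2560\,sL\Gamma\le\frac{CL^3\Lambda^2}H.\tag{14}$$

**Changing one arm.** Fix $\theta$, a base arm $i$, and $k\in\mathcal K\cup\{1\}$. Define an intermediate law $Q$ as follows. Labels are always generated from $\theta$. Observations are generated from $\theta^{i\to k}$ while $i$ is unmarked, and from $\theta$ once it is marked.

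The conditional laws of $\mathbb P_\theta$ and $Q$ differ only in the observations of unlabelled slots with $i\in R_t$. By Lemma 4 and (14), every event $E$ satisfies $Q(E)\ge\frac12(\mathbb P_\theta(E)-33\varepsilon_i)$, where
$$\varepsilon_i=\mathbb E_\theta\sum_{t:\,i\in R_t}\frac{b\gamma}{m_t}.$$
Each $R_t$ contains exactly $m_t$ base arms. Hence
$$\sum_{i:\,\theta_i=b}\varepsilon_i\le bT\gamma.\tag{15}$$

Next compare $Q$ with $\mathbb P_{\theta^{i\to k}}$, up to the moment when $i$ is marked. They differ only in the labels of slots with $i\in R_t$. In such a slot, the change of type increases each quantity $n_{t,l}-\pi_lm_t/16$ by an amount in $[0,2]$. So the probability of each event (13) is multiplied by a factor in $[e^{-1},1]$.

Consequently, having no label becomes at least as likely, and having label $k$ loses at most a factor $e<3$. Arm $i$ lies in $R_t$ for at most one labelled slot. We obtain
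$$\mathbb P_{\theta^{i\to k}}(i\in U_k)\ge\tfrac16\big(\mathbb P_\theta(i\in U_k)-33\varepsilon_i\big)\qquad(k\in\mathcal K),\tag{16}$$
$$\mathbb P_{\theta^{i\to1}}(\hat a\ne i)\ge\tfrac12\big(\mathbb P_\theta(i\notin U,\ \hat a\ne i)-33\varepsilon_i\big).\tag{17}$$

**Few base arms are marked.** Let $B_k$ be the number of base arms in $U_k$, and let $N_k$ be the number of arms of type $k$ in $U_k$. Expectations now include the draw of $\theta$. By the independence of the types, (15) and (16),
$$\mathbb EN_k\ge\pi_k\,\mathbb E\sum_{i:\,\theta_i=b}\mathbb P_{\theta^{i\to k}}(i\in U_k)\ge\frac{\pi_k}6\big(\mathbb EB_k-33bT\gamma\big).$$
On the other hand, if $\xi_{t,k}\le s$ for all $t$, then summing (13) over the slots with label $k$ gives $N_k\le\pi_kB_k/16$. Therefore
$$\mathbb EN_k\le\frac{\pi_k}{16}\mathbb EB_k+bTe^{-s/2}.$$
Combining the two bounds and using $1/\pi_k\le16b$ gives
$$\mathbb EB_k\le53bT\gamma+154b^2Te^{-s/2}.$$
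Since $e^{-s/2}=(eKH)^{-10}$ and $T\le H$, it follows that
$$\sum_{k\in\mathcal K}\mathbb EB_k\le b\,(53LT\gamma+0.01).\tag{18}$$

**The error probability.** Let $p$ be the largest error probability of the policy on $\mathcal N(\nu)$. Then
$$p\ge\frac1b\,\mathbb E\Big[\mathbf 1\{\theta\text{ admissible}\}\sum_{i:\,\theta_i=b}\mathbb P_{\theta^{i\to1}}(\hat a\ne i)\Big].$$
The expected number of base arms is at least $15b/16$, and at most one of them is recommended. By (12), (15), (17) and (18),
$$p\ge\frac12\Big(\frac{15}{16}-\frac1b-0.05-86LT\gamma\Big).$$
Since $b\ge2$, this is at least $0.15$ whenever $LT\gamma\le10^{-3}$.

Together with (14), this proves the next theorem when $H>8L$. When $H\le8L$, a small enough $c$ forces $T=0$, and the error is then at least $1/2$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every profile $\nu$, every policy with budget*
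$$T\le\frac{cH}{L^4\Lambda^2}$$
*errs with probability at least $0.15$ on some instance of $\mathcal N(\nu)$. This holds even if the policy knows $\nu$ and observes the sorted list of the rewards in each pool.*

Theorems 1 and 2 together determine the budget up to logarithmic factors.

**Corollary 1.** *For every profile $\nu$,*
$$\frac{cH}{L^4\Lambda^2}\ \le\ \inf_fT_f(\nu)\ \le\ T_{\max}(\nu)\ \le\ CL^2\Lambda H.$$

## VI. Probability of Error with a Single Sub-optimality Gap

For a single gap, the logarithmic factors can be replaced by exact constants. Suppose that one arm has law $\nu_1$ and all others have law $\nu_2\neq\nu_1$. Both laws are known, and condition (1) is not needed. Let $p_f(K,T)$ be the minimax error probability over the position of the best arm.

For a pool of size $m$, let $P_m^1$ and $P_m^0$ be the laws of the observation with and without the best arm. Define
$$D_m=\mathrm{KL}(P_m^0\,\|\,P_m^1),\qquad C_f=\sup_{m\ge1}mD_m.$$

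**Lower bound.** Let $\mathbb P_i$ be the law of the history when arm $i$ is best. Let $\mathbb P_0$ be its law when every arm has law $\nu_2$. The chain rule gives
$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\mathbb E_0\sum_t|A_t|D_{|A_t|}\le TC_f.$$
The average of $\mathbb P_0(\hat a\ne i)$ over $i$ is $1-1/K$. Let $\bar p$ be the average of $\mathbb P_i(\hat a\ne i)$. By data processing and convexity, the binary relative entropy satisfies
$$\frac{TC_f}K\ge\mathrm{kl}\Big(1-\frac1K,\bar p\Big)\ge\Big(1-\frac1K\Big)\ln\frac1{\bar p}-\frac{\ln(eK)}K.$$

**Upper bound.** Fix $0<R<C_f$ and an $m$ with $mD_m>R$. Let $T=\lfloor\tau K\rfloor$. Split the arms into blocks of size $m$, leaving fewer than $m$ arms over. Pull each block at most $\lceil\sqrt K\rceil$ times. Discard it as soon as its cumulative likelihood ratio of $P_m^1$ to $P_m^0$ falls below $e^{-R\tau}$.

By Ville's inequality, the block of the best arm is discarded with probability at most $e^{-R\tau}$. Any other block survives with probability at most $e^{R\tau/2}(1-h^2(P_m^0,P_m^1))^{\sqrt K}$, which is $o(1/K)$.

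For a block without the best arm, the log-likelihood ratio is a random walk with drift $-D_m$. By the elementary renewal theorem for random walks, its mean passage time below $-R\tau$, divided by $\tau$, tends to $R/D_m<m$ as $\tau\to\infty$. So for each large fixed $\tau$, the law of large numbers shows that screening leaves a positive fraction of the budget unused, with probability tending to one as $K\to\infty$.

With probability tending to one, fewer than $2m$ arms remain. Pull each of them alone $\lceil\sqrt K\rceil$ times and choose by maximum likelihood. This adds $o(1)$ to the error. We have proved the following.

**Theorem 3.** *For every combination function and all $K$ and $T$,*
$$p_f(K,T)\ge\exp\Big(-\frac{C_fT+\ln(eK)}{K-1}\Big).$$
*For every $R<C_f$ and all sufficiently large $\tau$,*
$$\limsup_{K\to\infty}p_f(K,\lfloor\tau K\rfloor)\le e^{-R\tau}.$$

Thus $C_f$ is the exact exponent per unit of $T/K$.

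**Corollary 2.** *For Gaussian rewards with variance $\sigma^2$ and gap $\Delta=d\sigma$, the exponents are as in Table I.*

*Proof.* See Appendix A. ∎

**Table I.** Exponents for Gaussian rewards.

| Combination function | $C_f$ |
|---|---|
| Average or minimum | $d^2/2$, the same as for single plays |
| Maximum | $(1-o(1))\,e^{d^2}/2$ as $d\to\infty$ |
| $\frac\sigma d\ln\big(\frac1m\sum_ie^{dX_i/\sigma}\big)$ | $(e^{d^2}-1)/2$ |
| Any combination function | at most $(e^{d^2}-1)/2$ |

In the same units, the bound of [1, Theorem 1] has exponent $d^2/(4\log_2K)$.

## VII. Case Studies

### A. Gaussian Rewards

Let $\nu_j=N(\mu_j,\sigma^2)$ and $d_j=(\mu_1-\mu_j)/\sigma$, so that $d_1=0$. Appendix B shows that $H$ is within a factor $CL$ of
$$H_{\rm G}=\sum_{j\ge2:\ d_j\le1}\frac1{d_j^2}+\min_{x\ge0}\Psi(x),\qquad\Psi(x)=\sum_{j=1}^Ke^{-d_j^2+(x-d_j)^2/2}.\tag{19}$$

Suppose that all sub-optimal arms have $d_j^2=2r\ln K$, with $r>0$ fixed. Substitute $x=y\sqrt{2\ln K}$ in (19). The optimal budget is then $K^{\zeta(r)+o(1)}$, where
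$$\zeta(r)=\min_{y\ge0}\max\{y^2,\ 1-2r+(y-\sqrt r)^2\}=\begin{cases}1-2r,&r\le1/3,\\[2pt] (1-r)^2/(4r),&1/3\le r\le1,\\[2pt] 0,&r\ge1.\end{cases}$$
The maximum attains this budget. By Theorem 3, the average and the minimum need $K^{1-o(1)}$ slots for every $r$.

The hardness is not additive over arms. Take $K^{1/3}$ arms with $d_j=1$, and give the remaining arms $d_j^2=\frac23\ln K$. Either group alone costs $K^{1/3+o(1)}$ slots. By (19), together they cost $K^{5/12+o(1)}$. This is why the proof of Theorem 2 needs several laws at once.

### B. Bounded Rewards

For Bernoulli arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$, definition (5) becomes
$$H=\max_{n\ge2}\frac{\min\{\mu_1+\dots+\mu_n,\ n(1-\mu_n)\}}{(\mu_1-\mu_n)^2}.$$
The average of Bernoulli rewards determines their maximum. So Corollary 1 also gives the budget of the averaging model of [1] for Bernoulli rewards with arbitrary gaps, up to logarithmic factors.

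For uniform rewards on intervals of unit length, $H=1/\min\{\Delta_2,1\}$ for every $K$. Indeed, a threshold at the right endpoint of $\nu_2$ gives $J_n\ge\min\{\Delta_2,1\}$ for all $n$. Conversely, $J_2\le\sup(G_1-G_2)=\min\{\Delta_2,1\}$.

## VIII. Conclusions and Future Work

For every reward profile with monotone likelihood ratios, the hardness (5) gives, up to logarithmic factors, the least budget that any combination function allows. The maximum attains this budget with an algorithm that knows nothing about the rewards. For a single gap and many arms, the exponent of each function is exactly $\sup_mmD_m$.

Three questions remain open. The logarithmic factors and constants in Corollary 1 have not been optimized. For general profiles we determine the budget at a fixed error level, but not the optimal exponent far beyond that budget. Finally, our lower bound lets the sub-optimal arms be weaker than the profile prescribes, and we do not know whether permutations of the profile alone are equally hard.

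## Appendix A: Proof of Corollary 2

Normalize so that $\nu_2=N(0,1)$ and $\nu_1=N(d,1)$. Then $D_1=d^2/2$.

**Average.** The best arm shifts a Gaussian of variance $1/m$ by $d/m$. Hence $mD_m=d^2/2$.

**Minimum.** Let $\lambda_j=p_j/G_j$ be the hazard rates. By (2), $u=1-\lambda_1/\lambda_2$ lies in $[0,1)$. The minimum has hazard rate $m\lambda_2$ without the best arm and $m\lambda_2(1-u/m)$ with it. Put $\omega(v)=-\ln(1-v)-v$. The power series of $\omega$ shows that $\omega(u/m)\le\omega(u)/m^2$. Writing relative entropy in terms of hazard rates gives
$$D_m=\int G_2^m\,m\lambda_2\,\omega(u/m)\le\frac1m\int G_2\lambda_2\,\omega(u)=\frac{D_1}m.$$

**Any function.** By symmetry, we may place the best arm uniformly at random in the pool. The likelihood ratio of the rewards is then
$$Z=\frac1m\sum_ie^{dX_i-d^2/2}.$$
By data processing, $D_m\le-\mathbb E\ln Z$, where the $X_i$ are independent standard normal variables.

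Let $B_1,\dots,B_m$ be independent Brownian motions. Put $w_i=e^{B_i}/\sum_je^{B_j}$ and $q_r=\sum_iw_i^r$. Itô's formula gives
$$-\mathbb E\ln Z=\frac12\int_0^{d^2}\mathbb Eq_2(t)\,dt,\qquad\frac{\mathrm d}{\mathrm dt}\mathbb Eq_2=\mathbb E[q_2-4q_3+3q_2^2].$$
By Cauchy–Schwarz, $q_3\ge q_2^2$, so the derivative is at most $\mathbb Eq_2$. Since $q_2(0)=1/m$, we get $\mathbb Eq_2(t)\le e^t/m$. Hence $mD_m\le(e^{d^2}-1)/2$.

**The third row.** This function determines $Z$, so $D_m=\mathbb E[Z-1-\ln Z]$. The integrand is nonnegative, and $\sqrt m(Z-1)$ converges in law to $N(0,e^{d^2}-1)$. Fatou's lemma gives $\liminf_mmD_m\ge(e^{d^2}-1)/2$.

**Maximum.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Take $m=\lceil e^{7d^2/4}\rceil$. Without the best arm, the maximum has density $m\phi\,\Phi^{m-1}$. The likelihood ratio is
$$Z(y)=\frac{e^{dy-d^2/2}}m+\Big(1-\frac1m\Big)\frac{\Phi(y-d)}{\Phi(y)}.$$
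Let $d\to\infty$ and consider $|y-2d|\le\sqrt d$. Uniformly on this interval, the first term is $e^{-d^2/4+o(d^2)}$, the second is $1-e^{-d^2/2+o(d^2)}$, and $\Phi(y)^{m-1}\to1$. Restricting $D_m=\mathbb E[Z-1-\ln Z]$ to the interval gives
$$mD_m\ge\frac{1-o(1)}2\int_{|y-2d|\le\sqrt d}e^{2dy-d^2}\phi(y)\,dy=\frac{1-o(1)}2\,e^{d^2}.\qquad∎$$

## Appendix B: Hardness for Gaussian Rewards

Normalize so that $G_j(x)=Q(x+d_j)$, where $Q=1-\Phi$. Note that $\Psi(x)=e^{x^2}\sum_je^{-(x+d_j)^2/2}$. For $y,d\ge0$ we use
$$\frac{c\,e^{-y^2/2}}{1+y}\le Q(y)\le e^{-y^2/2},\qquad Q(y+d)\le e^{-d^2/2}Q(y).$$
Put $y_K=\sqrt{2\ln K}$. Since $\Psi(0)\le K$ and $\Psi(x)\ge e^{x^2/2}$, the minimum $\Psi^*$ is at most $K$ and is attained at some $x^*\le y_K$.

**Upper bound.** If $d_n\le1$, the threshold $0$ gives
$$1/J_n\le Cn/d_n^2\le2C\sum_{j=2}^nd_j^{-2}.$$
If $d_n>1$, then $G_1(x^*)-G_n(x^*)\ge cQ(x^*)$, and so $1/J_n\le C(1+x^*)^2\Psi^*$. Hence $H\le CLH_{\rm G}$.

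**Lower bound.** If $d_n\le1$, the Cauchy–Schwarz inequality gives
$$(G_1-G_n)^2\le(e^{d_n^2}-1)F_nG_n\le2d_n^2F_nG_n.$$
Since $\min\{S_n,nF_n\}\ge nF_nG_n$, we get $d_n^{-2}\le2H/n$. The first term of (19) is therefore at most $2LH$.

For the second term, put $\tilde\Psi(x)=e^{x^2}S_K(x)$ for $x\ge0$. We claim that $\tilde\Psi(x)\ge c\Psi^*/\sqrt L$.

- If $x\ge y_K$, the term $j=1$ of $\tilde\Psi(x)$ is already at least $cK/\sqrt L$.
- If $x<y_K$, the arms with $d_j\ge y_K$ contribute at most $e^{x^2/2}$ to $\Psi(x)$, which is the contribution of arm 1. So the other arms carry at least half of $\Psi(x)$. For them $1+x+d_j\le C\sqrt L$, and the claim follows.

Now $(G_1-G_K)^2/S_K$ is at most $1/\tilde\Psi(x)$ for $x\ge0$, and at most $1/\tilde\Psi(0)$ for $x<0$. Also $(G_1-G_K)^2/(KF_K)\le1/K\le1/\Psi^*$. Hence $H\ge1/J_K\ge c\Psi^*/\sqrt L$, and $H_{\rm G}\le CLH$. ∎
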